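# Minimax Optimal Regret for Adversarial MDPs without Observing Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic tabular Markov decision processes (MDPs) with adversarial losses in which the learner submits a policy and is told only the total loss of the episode. If nothing is known about the transitions, this feedback forces regret exponential in the horizon. We show that a model with a *fixed* relative error is as useful as the exact kernel. Let $H$, $S$, $A$, and $T$ be the horizon and the numbers of states, actions, and episodes. Given the transition probabilities up to relative error $1/(8HS\sqrt A)$, our algorithm runs in polynomial time and attains regret $\widetilde O(HS\sqrt{AT})$ with high probability, although it never observes a transition. The bound has no term linear in $T$, and it is optimal up to logarithmic factors even when the kernel is known. If no model is given but $N$ trajectories may be logged, the regret increases by only $\widetilde O(H^3S^5A^2T/N)$. We also prove that the rate $T/N$ cannot be improved without exponential dependence on $H$. Thus about $\sqrt T$ trajectories are necessary and sufficient for regret $\mathrm{poly}(H,S,A)\sqrt T$. The algorithm hedges over random complex-valued perturbations of the model, and it explores through virtual rounds computed on the model.

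## 1 Introduction

In an adversarial Markov decision process (MDP), a learner runs one policy per episode under a fixed transition kernel while the losses change arbitrarily. Its regret is measured against the best fixed policy. For horizon $H$, $S$ states, $A$ actions, and $T$ episodes, Li and Tsuchiya (2026) recently proved that the minimax regret with unknown transitions and bandit feedback is $\widetilde\Theta(H\sqrt{SAT})$. This removed a factor $\sqrt S$ from the bound of Jin et al. (2020).

Their algorithm has an unusual feature. It estimates each transition probability once, to a relative accuracy that does not depend on $T$, and then freezes the estimate. It nevertheless reads every later trajectory, because it needs the visited states both to correct the error of the frozen model and to estimate inverse visitation probabilities.

It is not clear whether these observations are needed. Suppose that a deployed policy reports only its total loss. If the kernel is known exactly, this is a linear bandit problem. If the kernel is unknown, the regret is exponential in $H$ (Zhuo et al., 2026). A model with relative error $\varepsilon$ gives a misspecified linear bandit, for which general-purpose guarantees contain a term proportional to $\varepsilon T$, and no transition data arrive to reduce $\varepsilon$. This leads to the following question.

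> *Once the transitions are known up to a fixed relative error, does the learner ever need to see a trajectory again?*

**Table 1.** Regret bounds, without logarithmic factors and terms independent of $T$. The first row uses per-step losses and the others use only the total loss. The third row assumes stochastic losses and layers of width $w$. See Theorem 5.3 for the ranges of the lower bounds.

| Reference | Trajectories seen | Transitions | Regret |
|---|---|---|---|
| Li and Tsuchiya (2026) | all | unknown | $H\sqrt{SAT}$ |
| Levy et al. (2026) | all | unknown | $\mathrm{poly}(H)\sqrt{SAT}$ |
| Zhuo et al. (2026) | none | unknown | $H^{5/2}(Aw)^{H+1/2}\sqrt T$ |
| Bubeck et al. (2012), exponential time | none | known | $HS\sqrt{AT}$ |
| Hazan and Karnin (2016) | none | known | $HSA\sqrt T$ |
| **This work** | none | fixed relative error | $HS\sqrt{AT}$ |
| **This work** | $N$ | unknown | $HS\sqrt{AT}+H^3S^5A^2T/N$ |
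| Lower bound (**this work**) | at most $T/S$ | known | $HS\sqrt{AT}$ |
| Lower bound (**this work**) | $N$ | unknown | $H\min\{T/(N+1),\sqrt{A^{\lfloor H/2\rfloor}T}\}$ |

### 1.1 Contributions of this paper

We show that no further trajectory is needed for $\sqrt T$ regret. Given a model with relative error $1/(8HS\sqrt A)$, our algorithm uses total losses alone and achieves

$$\mathrm{Reg}_T=\widetilde O(HS\sqrt{AT})$$

with high probability, in polynomial time and against adaptive adversaries (Theorem 5.1). A matching lower bound holds even when the kernel is known (Theorem 5.3). Hence the error of the model costs at most logarithmic factors, while hiding the trajectories and their per-step losses costs the same factor $\sqrt S$ that Li and Tsuchiya (2026) removed. To our knowledge, this rate was not previously attained in polynomial time even with a known kernel.

We then consider a learner that has no model and may log $N$ trajectories. Estimates from $N$ samples have error of order $N^{-1/2}$, which suggests a cost of $T/\sqrt N$. We show that the cost is instead $T/N$, up to polynomial factors (Theorems 5.2 and 5.3). In particular, $H^2S^4A^{3/2}\sqrt T$ logs are enough for regret $\widetilde O(HS\sqrt{AT})$.

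The upper bounds rest on two ideas.

The first idea is to hedge over the error of the model without estimating it. The total loss gives an estimate of the advantage of each action multiplied by the probability of visiting its state. Dividing by the visitation probability in the model leaves an unknown factor that varies with the policy. We make the regret at each state small under many candidate corrections of this factor at once. The candidates come from random *complex-valued* kernels. By the Poisson integral formula, the right correction is close to one fixed convex combination of polynomially many candidates, simultaneously for all policies.

The second idea is to pay for exploration in advance. Without trajectories, the noise in the advantage estimate at a state visited with probability $q$ is of order $1/q$, instead of $1/\sqrt q$. We keep a separate learner for each dyadic scale of $q$. Before such a learner is used, we run virtual rounds that reward the earlier layers for reaching its state. These rounds consume no episodes, and they cancel the entire future regret of that learner.

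## 2 Related work

For episodic adversarial MDPs with observed trajectories, Zimin and Neu (2013) settled the case of known transitions. For unknown transitions, the bound of Jin et al. (2020) was improved in its dependence on $S$ by Kulkarni et al. (2026), Levy et al. (2026), and Li and Tsuchiya (2026). Under aggregate feedback, the learner sees the total loss together with the trajectory (Efroni et al., 2021; Cohen et al., 2021; Lancewicki and Mansour, 2025; Levy et al., 2026). All of these results for unknown transitions assume that every trajectory is observed.

Zhuo et al. (2026) studied the total loss alone, which they call fully bandit feedback. For stochastic losses and unknown transitions, they proved upper and lower bounds exponential in $H$. With a known kernel, one can apply linear bandit algorithms in dimension $SA$ (Bubeck et al., 2012; Hazan and Karnin, 2016). Maiti et al. (2025) gave an efficient near-optimal algorithm for shortest paths in a known acyclic graph, which corresponds to deterministic transitions.

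Misspecification in linear bandits causes a linear term in general (Lattimore et al., 2020). Liu et al. (2023) avoid this term in stochastic problems whose misspecification is proportional to the suboptimality gap. In label-efficient prediction, observing the losses in only $N$ rounds costs order $T/\sqrt N$ (Cesa-Bianchi et al., 2005).

Our algorithm uses several existing tools.

- It runs local learners at the states (Even-Dar et al., 2009), with implicit exploration (Neu, 2015).
- It combines the candidate corrections by the method of Blum and Mansour (2007) for time-selection functions.
- Its virtual rounds adapt the dilated bonuses of Luo et al. (2021) and the bonuses amortized over dyadic bins of Jin et al. (2023).
- It takes the rule for activating and freezing transition estimates from Li and Tsuchiya (2026).

Our lower bounds use noise shared across coordinates, as in Cohen et al. (2017), and the standard combination lock.

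## 3 Preliminaries

We write $[m]=\{1,\dots,m\}$. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ hides factors polylogarithmic in $SAT/\delta$. We assume $A,T\ge2$ and $\delta\in(0,1)$.

**Episodic tabular MDPs.** The $S$ states are partitioned into nonempty layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, which are followed by a terminal state. The layer of $s$ is $h(s)$. An *edge* is a triple $e=(s,a,s')$ with $s'$ in the layer after $s$. The number of edges is $D$, so $SA\le D\le S^2A$. We regard the kernel $P$ as a function on the edges.

For a policy $\pi$ and any complex-valued function $\widetilde P$ on the edges, define

$$q^{\widetilde P,\pi}(s_0)=1,\qquad q^{\widetilde P,\pi}(s')=\sum_{s,a}q^{\widetilde P,\pi}(s)\,\pi(a\mid s)\,\widetilde P(s,a,s').$$

Then $q^\pi=q^{P,\pi}$ is the occupancy measure, and we set $q^\pi(s,a)=q^\pi(s)\pi(a\mid s)$. Products of functions on the edges are taken entrywise. The value function and the $Q$-function under $P$ and the loss $\ell_t$ are $V_t^\pi$ and $Q_t^\pi$.

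**Fully bandit feedback with logs.** In episode $t$, the adversary chooses $\ell_t:\mathcal S\times\mathcal A\to[0,1]$, possibly depending on the past. The learner draws a deterministic policy $\sigma_t:\mathcal S\to\mathcal A$ and decides whether to request a *log*. The environment runs $\sigma_t$ and reports

$$Y_t=\sum_{h=0}^{H-1}\ell_t(s_{t,h},\sigma_t(s_{t,h}))\in[0,H].$$

The states $s_{t,h}$ are reported only if a log was requested. We write $\mathbb E_t$ for the expectation given the past and $\ell_t$. The regret is

$$\mathrm{Reg}_T=\sum_{t=1}^TV_t^{\sigma_t}(s_0)-\min_\pi\sum_{t=1}^TV_t^\pi(s_0).$$

Let $\sigma^\star$ be a deterministic minimizer, and let $q^\star=q^{\sigma^\star}$.

## 4 Algorithm

Algorithm 1 keeps a *local learner* $(s,j)$ for each state $s$ and each level $j\in\{0,\dots,J\}$. This learner has weights $W_{s,j}(i,a)$ for $i\in[m]$ and $a\in\mathcal A$. A *round* is either an episode or a virtual round. All quantities in a round are computed from the policy at its start. We mark them by a subscript $t$ in episodes and $k$ in virtual rounds.

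---

**Algorithm 1: Policy optimization with complex kernels and virtual rounds**

**Require:** $\varepsilon\le1/(8H^2)$, $C\ge0$, and $\delta$. Set

$$\nu=\frac1{8\sqrt T},\qquad M=\exp(48H^2\varepsilon^2D),\qquad m=\Big\lceil\frac{6DM^2}{\nu^4}\log\frac{2D}{\nu\delta}\Big\rceil,\qquad \iota=\log\frac{4mSAT}\delta,$$

$$\eta=\sqrt{\frac\iota{AT}},\qquad J=\lceil\log_2\sqrt T\rceil,\qquad R=\lceil54\sqrt{AT\iota}+8C\rceil,\qquad\theta=\frac{1-1/(2H)}{1+2/H}.$$

Draw $z_1,\dots,z_m\in\mathbb C^D$ with independent coordinates, each uniform on the circle of radius $\varrho=1/(4H)$ around $0$. Set all weights to $1$ and all counters $c(s)$ to $0$.

**For** $t=1,\dots,T$:

1. Receive the model $(\bar P_t,\lambda_t)$ and compute $\pi$ by (2).
2. **While** some state $x$ has $c(x)<30R\,2^{j(x)}$, run a virtual round:
   - Choose such an $x$ in the earliest possible layer, and call it the *target*.
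   - Update every $s$ with $h(s)<h(x)$ by (3), using the gain $2^{-j(s)-2}\Gamma(s,\cdot)$ from (5).
   - Increase $c(x)$ by one and recompute $\pi$.
3. Set $\pi_t=\pi$. Draw $\sigma_t(s)\sim\pi_t(\cdot\mid s)$ independently for all $s$, run $\sigma_t$, and observe $Y_t$.
4. Update every $s$ by (3), using the gain $g_t(s,\cdot)$ from (7).

---

### 4.1 Frozen models

The model of episode $t$ is determined by the past. It consists of a nonnegative function $\bar P_t$ on the edges, with support $\mathcal E_t$, and a function $\lambda_t:\mathcal S\times\mathcal A\to[0,1]$. We call the models *valid* if the following conditions hold.

- **(M1)** There is one vector $\xi\in[-\varepsilon,\varepsilon]^D$ such that $P(e)=(1+\xi(e))\bar P_t(e)$ for all $t$ and all $e\in\mathcal E_t$.
- **(M2)** For all $t,s,a$, we have $\sum_{s':(s,a,s')\notin\mathcal E_t}P(s,a,s')\le\lambda_t(s,a)$.
- **(M3)** We have $\sum_t\Lambda_t\le C$, where $\Lambda_t=\sum_{s,a}q^{\pi_t}(s,a)\lambda_t(s,a)$.

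A given model $\bar P$ with $|P-\bar P|\le\varepsilon\bar P$ on all edges is valid with $\lambda_t=0$ and $C=0$.

When no model is given, we request each log independently with probability $p=N/(2T)$ until $N$ logs have been used. We set

$$\varepsilon=\frac1{8HS\sqrt A},\qquad B=\Big\lceil\frac{12}{\varepsilon^2}\log\frac{2DT}\delta\Big\rceil,\qquad C=\frac{6S^2AB(1+\log T)+2H\log(1/\delta)}p.$$

Let $n(s,a)$ and $n(s,a,s')$ count the logged visits so far. When $n(s,a,s')$ reaches $B$, the edge enters the support with the permanent estimate $B/n(s,a)$. We take $\lambda_t(s,a)=\min\{1,2SB/n(s,a)\}$, which is $1$ when $n(s,a)=0$.

### 4.2 Hedging over complex kernels

Write $\bar q=q^{\bar P_t,\pi}$. The factor that would correct the model at $s$ is $\bar q(s)/q^{\bar P_t(1+\xi),\pi}(s)$, but $\xi$ is unknown. We use the candidates

$$u_i(s)=\operatorname{Re}\frac{\bar q(s)}{q^{\bar P_t(1+z_i),\pi}(s)},\qquad i\in[m],\tag{1}$$

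with $u_i(s)=1$ if $\bar q(s)=0$. They always lie in $[1/2,3/2]$ (Lemma B.1). With the level $j(s)$ defined in Section 4.3, the policy is

$$\pi(a\mid s)\propto\sum_{i=1}^mu_i(s)\,W_{s,j(s)}(i,a).\tag{2}$$

Both $u_i(s)$ and $j(s)$ depend on $\pi$ only through the layers before $s$. Hence (2) defines $\pi$ layer by layer. To *update* $s$ with a gain $g\in\mathbb R^{\mathcal A}$ means to set

$$W_{s,j(s)}(i,a)\leftarrow W_{s,j(s)}(i,a)\exp\big(\eta\,u_i(s)\,g(a)\big)\qquad\text{for all }i,a.\tag{3}$$

### 4.3 Levels and virtual rounds

For a state $x$, we define an optimistic probability $U_x$ of reaching $x$. On the layer of $x$, let $U_x(s)=\mathbb 1\{s=x\}$. On earlier layers, let

$$U_x(s,a)=\min\Big\{1,\ \lambda_t(s,a)+\sum_{s'}\bar P_t(s,a,s')U_x(s')\Big\},\qquad U_x(s)=\sum_a\pi(a\mid s)U_x(s,a).\tag{4}$$

Put $d(x)=U_x(s_0)\in[0,1]$. The *level* $j(x)$ is the largest $j\in\{0,\dots,J\}$ with $d(x)\le2^{-j}$. A virtual round with target $x$ uses

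$$\Gamma(s,a)=\theta^{h(s)}\Big(U_x(s,a)-\Big(1+\frac1H\Big)U_x(s)\Big)\quad\text{if }h(s)<h(x),\tag{5}$$

and $\Gamma(s,a)=0$ otherwise. Because the target lies in the earliest possible layer, every round has the following property:

$$\text{the learner }(s,j)\text{ is updated only when }c(s)\ge30R\,2^j.\tag{6}$$

### 4.4 Gain vector from the total loss

In episode $t$, we use

$$\hat y_t(s,a)=\frac{Y_t\,\mathbb 1\{\sigma_t(s)=a\}}{H(\pi_t(a\mid s)+\eta)},\qquad g_t(s,a)=\kappa_t(s)\Big(\sum_{a'}\pi_t(a'\mid s)\hat y_t(s,a')-\hat y_t(s,a)\Big).\tag{7}$$

Here $\kappa_t(s)=1/(2^{j_t(s)+2}\bar q_t(s))$ if $2^{j_t(s)+2}\bar q_t(s)\ge1$, and $\kappa_t(s)=0$ otherwise. Thus $\kappa_t(s)\in[0,1]$. Computing (7) does not require knowing whether $s$ was visited.

To see what (7) estimates, define

$$y_t(s,a)=\frac{\mathbb E_t[Y_t\mid\sigma_t(s)=a]}H,\qquad r_t(s,a)=\frac{V_t^{\pi_t}(s)-Q_t^{\pi_t}(s,a)}H\in[-1,1].$$

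**Lemma 4.1.** *For all $t,s,a$, we have $\mathbb E_t[Y_t]/H-y_t(s,a)=q^{\pi_t}(s)\,r_t(s,a)$.*

*Proof.* No state is visited twice in an episode, so the trajectory has the law induced by $\pi_t$. Given $\sigma_t(s)=a$, it has the law induced by the policy that plays $a$ at $s$ and follows $\pi_t$ elsewhere. This change adds $q^{\pi_t}(s)(Q_t^{\pi_t}(s,a)-V_t^{\pi_t}(s))$ to the expected loss. ∎

## 5 Regret guarantee

We state the guarantees and then sketch the proof of the upper bounds. Complete proofs are in Appendices A–F.

**Theorem 5.1.** *Suppose that the learner is given $\bar P$ with $|P-\bar P|\le\varepsilon\bar P$ on all edges, where $\varepsilon\le1/(8H^2)$. Without any log, Algorithm 1 achieves, with probability at least $1-2\delta$,*

$$\mathrm{Reg}_T\lesssim HS\sqrt{AT\Big(\log\frac{SAT}\delta+H^2\varepsilon^2D\Big)}\,\log T.$$

*If also $H^2\varepsilon^2D\le1$, then the regret is $\widetilde O(HS\sqrt{AT})$, and the algorithm uses $\mathrm{poly}(S,A,T,\log(1/\delta))$ arithmetic operations.*

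Both conditions hold for $\varepsilon=1/(8HS\sqrt A)$. When the layers $1,\dots,H-1$ have equal size, we have $D\le4S^2A/H$. In that case, they also hold for the accuracy $1/(100\sqrt{HSA\max\{SA,H^2\}})$ at which Li and Tsuchiya (2026) freeze their estimates. If running time is ignored, then the accuracy $1/(8H^2)$, which depends on none of $S$, $A$, and $T$, already gives regret $\widetilde O(S^2A\sqrt T)$.

**Theorem 5.2.** *Suppose that $P$ is unknown, and let $1\le N\le T$. With the logging rule of Section 4.1, Algorithm 1 requests at most $N$ logs and uses polynomially many arithmetic operations. With probability at least $1-5\delta$, it achieves*

$$\mathrm{Reg}_T\lesssim HS\sqrt{AT}\,\log^{3/2}\frac{SAT}\delta+\frac{H^3S^5A^2T}N\log^3\frac{SAT}\delta.$$

**Theorem 5.3.** *For every learner that requests at most $N$ logs, each of the following holds on some instance with an oblivious adversary.*

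*(a) If $S\ge H\ge2$, $T\ge S^2A$, and $N\le T/S$, then $\mathbb E[\mathrm{Reg}_T]\gtrsim HS\sqrt{AT}$, even when $P$ is known.*

*(b) If $H\ge3$, $S\ge2H$, and $P$ is unknown, then*

$$\mathbb E[\mathrm{Reg}_T]\ge\frac H{256}\min\Big\{\frac T{N+1},\sqrt{A^{\lfloor H/2\rfloor}T}\Big\}.$$

*(c) If $N=0$, $A=2$, $S=H(H+1)/2$, $0<\varepsilon\le1$, and $\varepsilon^2(H-1)\ge8\log(4T)$, then $\mathbb E[\mathrm{Reg}_T]\ge T/2$, even when a model with $|P-\bar P|\le\varepsilon\bar P$ is given.*

By (a), the rate $HS\sqrt{AT}$ in Theorem 5.1 is minimax optimal up to logarithmic factors. The same is true of Theorem 5.2 when $H^2S^4A^{3/2}\sqrt T\le N\le T/S$.

In (b), take $A=2$, $H=2\lceil\log_2T\rceil$, and $S=2H$. It follows that a guarantee of the form $\mathrm{poly}(H,S,A,\log T)\sqrt T$ requires at least $\sqrt T/\mathrm{polylog}(T)$ logs on some instances. By (c), the relative error in Theorem 5.1 has to decrease polynomially with $H$.

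### 5.1 Proof sketch

Up to a martingale term, the performance difference lemma (Kakade and Langford, 2002) writes $\mathrm{Reg}_T/H$ as

$$\sum_sq^\star(s)\sum_tr_t(s,\sigma^\star(s))=\underbrace{\sum_sq^\star(s)\Big(\sum_tr_t(s,\sigma^\star(s))+\sum_k\Gamma_k(s,\sigma^\star(s))\Big)}_{\text{(I)}}-\underbrace{\sum_k\sum_sq^\star(s)\Gamma_k(s,\sigma^\star(s))}_{\text{(II)}}.\tag{8}$$

Term (I) is the regret of the local learners over all rounds. Each learner has small regret under every weighting $u_i$ (Lemma C.1), and hence under every fixed convex combination of these weightings. One combination cancels the unknown visitation probability in Lemma 4.1 (Lemmas B.2 and D.1). The learner $(s,j)$ therefore contributes at most $2^jR$, and (6) gives $\text{(I)}\le\sum_sq^\star(s)c(s)/15$.

Term (II) is the advantage of the comparator in the virtual rounds. A round with target $x$ contributes at least $q^\star(x)/15-3d(x)$ (Lemma D.2). Summed over the rounds, the first part cancels the bound on (I). For the second part, each state is the target at level $j$ at most $30R2^j$ times, and each time $d(x)\le2^{-j}$. Hence $\text{(I)}-\text{(II)}\le90RS(J+1)$.

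With logs, the estimation error on the support of the model is handled in the same way. The only additional cost comes from edges that have not yet been logged $B$ times, and it is proportional to $B/p$.

## 6 Conclusion

A transition model of fixed relative accuracy lets a learner attain the minimax regret $\widetilde\Theta(HS\sqrt{AT})$ from total losses alone. Without such a model, about $\sqrt T$ logged trajectories are necessary and sufficient for polynomial $\sqrt T$ regret.

Two quantitative gaps remain. We have not determined the best polynomial in front of $T/N$. We have also located the largest tolerable relative error only between $H^{-2}$ and $H^{-1/2}$, up to logarithmic factors.

## AI use statement

This manuscript, including its proofs, was written by an AI system.

## A Concentration Inequalities

In Appendices A–D we assume

$$\eta\le\frac1{2H}\qquad\text{and}\qquad T\ge36H^2.\tag{9}$$

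The remaining cases are treated in Appendix E.

We use the standard inequalities of Hoeffding, Azuma–Hoeffding, and Bernstein. We also use the following consequence of Markov's inequality. If $(X_t)$ is adapted and $\mathbb E_t[e^{X_t}]\le1$ for all $t$, then

$$\mathbb P\Big(\sum_tX_t>x\Big)\le e^{-x}.\tag{10}$$

The next lemma is a version of Lemma 1 of Neu (2015) for random losses.

**Lemma A.1.** *Fix $s$, and let $\alpha_t(a)\in[0,\eta]$ be determined before $\sigma_t$ is drawn. With probability at least $1-e^{-\iota}$,*

$$\sum_{t,a}\alpha_t(a)\big(\hat y_t(s,a)-y_t(s,a)\big)\le\iota.$$

*Proof.* Let $a=\sigma_t(s)$ and $x=\alpha_t(a)Y_t/(H\pi_t(a\mid s))$. Since $\alpha_t(a)Y_t/H\le\eta$,

$$\sum_{a'}\alpha_t(a')\hat y_t(s,a')\le\frac x{1+x}\le\log(1+x).$$

Moreover, $\mathbb E_t[1+x]=1+\sum_{a'}\alpha_t(a')y_t(s,a')\le\exp(\sum_{a'}\alpha_t(a')y_t(s,a'))$. The claim follows from (10). ∎

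## B Approximation by Complex Kernels

Let $\mathcal B$ be the set of vectors $b\in[0,1]^D$ whose entries sum to one over the edges entering each state other than $s_0$. Given $b\in\mathcal B$ and a state $s$, walk backward from $s$ to $s_0$, choosing each entering edge according to $b$. Call the resulting random path $\tau$. For $z\in\mathbb C^D$ with $\|z\|_\infty\le\varrho$, define

$$F_{b,s}(z)=\mathbb E_\tau\prod_{e\in\tau}(1+z(e)),\qquad f_{b,s}(z)=\operatorname{Re}\frac1{F_{b,s}(z)}.$$

Any model $\bar P_t$ and policy $\pi$ determine such a vector. Set $b(s,a,s')=\bar q(s)\pi(a\mid s)\bar P_t(s,a,s')/\bar q(s')$ when $\bar q(s')>0$, and complete it arbitrarily to an element of $\mathcal B$. Expanding the occupancy measure over paths gives

$$q^{\bar P_t(1+z),\pi}(s)=\bar q(s)\,F_{b,s}(z).\tag{11}$$

In particular, $u_i(s)=f_{b,s}(z_i)$ whenever $\bar q(s)>0$.

**Lemma B.1.** *For $b,b'\in\mathcal B$ and $\|z\|_\infty,\|z'\|_\infty\le\varrho$, we have $|F_{b,s}(z)-1|\le1/3$ and $f_{b,s}(z)\in[1/2,3/2]$. Moreover,*

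$$|f_{b,s}(z)-f_{b',s}(z')|\le\|b-b'\|_1+3\|z-z'\|_1.$$

*Proof.* Every path satisfies $|\prod_{e\in\tau}(1+z(e))-1|\le(1+\varrho)^H-1\le e^{1/4}-1<1/3$. This gives the first two claims.

Replacing $b$ by $b'$ one layer at a time changes the law of $\tau$ by at most $\|b-b'\|_1$ in $\ell_1$. Replacing $z$ by $z'$ changes each product by at most $(1+\varrho)^H\|z-z'\|_1$. Hence

$$|F_{b,s}(z)-F_{b',s}(z')|\le\tfrac13\|b-b'\|_1+\tfrac43\|z-z'\|_1.$$

Both values have modulus at least $2/3$, so taking reciprocals multiplies this bound by at most $9/4$. ∎

The important point in the next lemma is that $\mu$ does not depend on $b$. It therefore does not depend on the policy or on the round.

**Lemma B.2.** *With probability at least $1-\delta$ over $z_1,\dots,z_m$, the following holds. For every $\xi\in[-\varepsilon,\varepsilon]^D$, there is a probability vector $\mu$ on $[m]$ such that*

$$\Big|\sum_i\mu(i)f_{b,s}(z_i)-\frac1{F_{b,s}(\xi)}\Big|\le\frac1{\sqrt T}\qquad\text{for all }b\in\mathcal B\text{ and }s\in\mathcal S.$$

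*Proof.* We first give an exact representation. Fix $\xi$, and let $z$ have the law of $z_1$. Consider the product of Poisson kernels

$$\Pi_\xi(z)=\prod_e\frac{\varrho^2-\xi(e)^2}{|z(e)-\xi(e)|^2}>0.$$

By Lemma B.1, $1/F_{b,s}$ is holomorphic on a neighborhood of the closed polydisc of radius $\varrho$. Applying the Poisson integral formula in each coordinate and taking real parts gives

$$\mathbb E[\Pi_\xi(z)]=1,\qquad\mathbb E[\Pi_\xi(z)f_{b,s}(z)]=f_{b,s}(\xi)=1/F_{b,s}(\xi).\tag{12}$$

The factor of $\Pi_\xi$ indexed by $e$ has Fourier coefficients $(\xi(e)/\varrho)^{|n|}$ for $n\in\mathbb Z$. Let $x_e=\xi(e)^2/\varrho^2\le16H^2\varepsilon^2\le1/4$. By Parseval's identity,

$$\mathbb E[\Pi_\xi(z)^2]=\prod_e\frac{1+x_e}{1-x_e}\le\exp\Big(3\sum_ex_e\Big)\le M.$$

Hence the truncation $\Pi'_\xi=\min\{\Pi_\xi,M/\nu\}$ satisfies $\mathbb E[\Pi_\xi-\Pi'_\xi]\le(\nu/M)\,\mathbb E[\Pi_\xi^2]\le\nu$. Put $\phi(z)=f_{b,s}(z)-f_{b,s}(\xi)\in[-1,1]$. Then (12) gives

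$$\mathbb E[\Pi'_\xi]\ge1-\nu,\qquad|\mathbb E[\Pi'_\xi\phi]|\le\nu.$$

We next pass to the sample. Choose $\nu$-nets in $\ell_1$ of $\mathcal B$ and of $[-\varepsilon,\varepsilon]^D$, each contained in its set and of size at most $(2D/\nu)^D$. As $b$ and $\xi$ range over the nets and $s$ ranges over the states, there are at most $2S(2D/\nu)^{2D}$ functions $\Pi'_\xi$ and $\Pi'_\xi\phi$. All of them take values in $[-M/\nu,M/\nu]$. By Hoeffding's inequality, all their sample means are within $\nu$ of their expectations, except with probability at most

$$4S(2D/\nu)^{2D}\exp\big(-m\nu^4/(2M^2)\big)\le\delta.$$

On this event, for $\xi$ in the net, take $\mu(i)\propto\Pi'_\xi(z_i)$. For every $b$ in the net and every $s$,

$$\Big|\sum_i\mu(i)\phi(z_i)\Big|\le\frac{2\nu}{1-2\nu}\le3\nu.$$

For a general $\xi$, use the vector $\mu$ of the nearest net point. By Lemma B.1, moving $b$ and $\xi$ to the nets changes $\sum_i\mu(i)f_{b,s}(z_i)$ by at most $\nu$ and changes $f_{b,s}(\xi)$ by at most $4\nu$. The total error is at most $8\nu=1/\sqrt T$. ∎

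## C Regret Analysis of the Local Learners

The following lemma does not require the models to be valid.

**Lemma C.1.** *With probability at least $1-\delta$, we have $\sum_t(V_t^{\sigma_t}(s_0)-V_t^{\pi_t}(s_0))\le H\sqrt{T\iota}$ and, for all $s,j,i,a$,*

$$\sum_{t:\,j_t(s)=j}u_{t,i}(s)\,\kappa_t(s)\,q^{\pi_t}(s)\,r_t(s,a)+2^{-j-2}\sum_{k:\,j_k(s)=j}u_{k,i}(s)\,\Gamma_k(s,a)\le13\sqrt{AT\iota}.\tag{13}$$

*Proof.* Fix $(s,j)$ and omit it from the notation. Let $\Phi=\sum_{i,a}W(i,a)$. In a round that updates this learner, let $Z=\sum_{i,a}u_iW(i,a)\le2\Phi$. By (2), we have $\sum_iu_iW(i,a)=Z\pi(a)$.

Every gain satisfies $g(a)\le1$, so $\eta u_ig(a)\le1$. Using $e^x\le1+x+x^2$ for $x\le1$ and $u_i\le2$, the update increases $\Phi$ by at most

$$\eta Z\big(\langle\pi,g\rangle+2\eta\langle\pi,g^2\rangle\big).\tag{14}$$

In a virtual round, $g=v-(1+1/H)\bar v$ for some $v\in[0,1]^{\mathcal A}$, where $\bar v=\langle\pi,v\rangle$. Thus

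$$\langle\pi,g\rangle=-\bar v/H,\qquad\langle\pi,g^2\rangle=\langle\pi,v^2\rangle-(1-H^{-2})\bar v^2\le\bar v.$$

By (9), the quantity (14) is nonpositive. The number of virtual rounds therefore does not enter the bound.

In episode $t$, we have $\langle\pi_t,g_t\rangle=0$ and $\langle\pi_t,g_t^2\rangle\le\langle\pi_t,\hat y_t^2\rangle\le\sum_{a'}\hat y_t(a')$. So $\Phi$ grows by a factor of at most $1+4\eta^2\sum_{a'}\hat y_t(a')$.

Let $\Sigma=\sum_{t,a'}\hat y_t(a')$. Initially $\Phi=mA\le e^\iota$, and each weight is at most $\Phi$. Hence, for all $(i,a)$,

$$\sum_{\text{updates of }(s,j)}u_i\,g(a)\le\frac\iota\eta+4\eta\Sigma.\tag{15}$$

It remains to replace the gains of the episodes by their targets. Let $\chi_t=u_{t,i}\kappa_t\mathbb 1\{j_t(s)=j\}\in[0,2]$. By Lemma 4.1 and the identity $\langle\pi_t,\hat y_t\rangle=Y_t/H-\eta\sum_{a'}\hat y_t(a')$,

$$\chi_tq^{\pi_t}(s)r_t(a)=\mathbb 1\{j_t(s)=j\}\,u_{t,i}\,g_t(a)+\chi_t\Big(\frac{\mathbb E_t[Y_t]-Y_t}H+\eta\sum_{a'}\hat y_t(a')+\hat y_t(a)-y_t(a)\Big).$$

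Each of the following inequalities fails with probability at most $e^{-\iota}$:

$$\Sigma\le AT+\frac\iota\eta,\qquad\sum_t\chi_t(\hat y_t(a)-y_t(a))\le\frac{2\iota}\eta,\qquad\sum_t\chi_t\frac{\mathbb E_t[Y_t]-Y_t}H\le\sqrt{2T\iota}.$$

The first follows from Lemma A.1 with $\alpha_t\equiv\eta$. The second follows from Lemma A.1 with $\alpha_t(a')=\eta\chi_t\mathbb 1\{a'=a\}/2$. The third follows from the Azuma–Hoeffding inequality, as does the first claim of the lemma.

Over all $s,j,i,a$, there are at most $4mSAT$ such events, so they hold together with probability at least $1-\delta$. By (15), the left-hand side of (13) is then at most

$$\frac{3\iota}\eta+6\eta\Big(AT+\frac\iota\eta\Big)+\sqrt{2T\iota}=9\sqrt{AT\iota}+6\iota+\sqrt{2T\iota}\le13\sqrt{AT\iota},$$

where we used $\iota=\eta\sqrt{AT\iota}$, $\eta\le1/2$, and $A\ge2$. ∎

## D Auxiliary Lemmas

Throughout this appendix, the models are valid and the event of Lemma B.2 holds. Let $\mu$ be the vector that Lemma B.2 assigns to the $\xi$ of (M1). In each round, write $\tilde u(s)=\sum_i\mu(i)u_i(s)$.

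**Lemma D.1.** *In every round, $|\tilde u(s)-1|\le1/(3H)$ for all $s$. In every episode,*

$$\big|2^{j_t(s)+2}\,\tilde u_t(s)\,\kappa_t(s)\,q^{\pi_t}(s)-1\big|\le2^{j_t(s)}\Big(\frac2{\sqrt T}+8\Lambda_t\Big).\tag{16}$$

*Proof.* Write $F=F_{b,s}(\xi)$, with $b$ as in (11). If $\bar q(s)=0$, then $\tilde u(s)=1$. Otherwise, $|\tilde u(s)-1/F|\le1/\sqrt T\le1/(6H)$ by Lemma B.2 and (9). Since $(1-\varepsilon)^H\le F\le(1+\varepsilon)^H$, we also have $|1/F-1|\le H\varepsilon/(1-H\varepsilon)\le1/(7H)$. This proves the first claim.

Now fix an episode, and let $j=j_t(s)$. By (M1) and (11), $\bar q_t(s)F$ is the true probability of reaching $s$ using only edges of $\mathcal E_t$. By (M2), the probability of traversing any other edge is at most $\Lambda_t$. Hence

$$0\le q^{\pi_t}(s)-\bar q_t(s)F\le\Lambda_t.\tag{17}$$

Since $F\ge2/3$, this gives $\bar q_t\le2q^{\pi_t}$ at every state. Unrolling (4) then gives

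$$d_t(s)\le\bar q_t(s)+\sum_{s',a}\bar q_t(s')\pi_t(a\mid s')\lambda_t(s',a)\le\bar q_t(s)+2\Lambda_t.\tag{18}$$

Suppose that $\kappa_t(s)>0$, so that $\bar q_t(s)\ge2^{-j-2}$. By (17), the left-hand side of (16) is

$$\Big|\frac{\tilde u_t(s)q^{\pi_t}(s)}{\bar q_t(s)}-1\Big|\le|\tilde u_t(s)F-1|+\frac{2\Lambda_t}{\bar q_t(s)}\le\frac2{\sqrt T}+8\cdot2^j\Lambda_t.$$

Suppose instead that $\kappa_t(s)=0$, so that the left-hand side of (16) is $1$. If $j=J$, then $2^j\ge\sqrt T$ and (16) holds. If $j<J$, then $d_t(s)>2^{-j-1}$ and $\bar q_t(s)<2^{-j-2}$. In this case (18) gives $8\cdot2^j\Lambda_t>1$, and (16) holds again. ∎

**Lemma D.2.** *In every virtual round with target $x$,*

$$\sum_sq^\star(s)\,\tilde u(s)\,\Gamma(s,\sigma^\star(s))\ge\frac{q^\star(x)}{15}-3d(x).$$

*Proof.* For $h\le h(x)$, let $G_h=\sum_{s\in\mathcal S_h}q^\star(s)U_x(s)$. Then $G_0=d(x)$ and $G_{h(x)}=q^\star(x)$. For $h(s)<h(x)$, conditions (M1) and (M2) and the bounds $0\le U_x\le1$ give

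$$\sum_{s'}P(s,a,s')U_x(s')\le\min\Big\{1,\ \lambda_t(s,a)+(1+\varepsilon)\sum_{s'}\bar P_t(s,a,s')U_x(s')\Big\}\le(1+\varepsilon)U_x(s,a).$$

Hence $\sum_{s\in\mathcal S_h}q^\star(s)U_x(s,\sigma^\star(s))\ge G_{h+1}/(1+\varepsilon)$ for $h<h(x)$. By Lemma D.1,

$$\frac{\tilde u(s)}{1+\varepsilon}\ge1-\frac1{2H},\qquad\tilde u(s)\Big(1+\frac1H\Big)\le1+\frac2H.$$

The sum in the lemma is therefore at least

$$\sum_{h<h(x)}\theta^h\Big[\Big(1-\frac1{2H}\Big)G_{h+1}-\Big(1+\frac2H\Big)G_h\Big]=\Big(1+\frac2H\Big)\big(\theta^{h(x)}q^\star(x)-d(x)\big),$$

where the sum telescopes by the choice of $\theta$. Finally, $\theta^H\ge1/(2e^2)\ge1/15$ and $1\le1+2/H\le3$. ∎

## E Proofs of Theorems 5.1 and 5.2

### E.1 Regret under valid models

**Lemma E.1.** *There is an event of probability at least $1-2\delta$ on which validity of the models implies*

$$\mathrm{Reg}_T\lesssim HS\big(\sqrt{AT\iota}+C\big)\log T.$$

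*Proof.* If (9) fails, then $T\le36H^2\iota$, so $\mathrm{Reg}_T\le HT\le6H^2\sqrt{T\iota}\le6HS\sqrt{AT\iota}$. We may therefore assume (9). We work on the events of Lemmas B.2 and C.1, and the rest of the proof is pathwise. It follows the decomposition (8), with $\tilde u_k\Gamma_k$ in place of $\Gamma_k$.

Average (13) over $i\sim\mu$ and multiply by $2^{j+2}$. By (16), (M3), and $|r_t|\le1$,

$$\sum_{t:\,j_t(s)=j}r_t(s,a)+\sum_{k:\,j_k(s)=j}\tilde u_k(s)\Gamma_k(s,a)\le2^j\big(52\sqrt{AT\iota}+2\sqrt T+8C\big)\le2^jR.$$

The left-hand side is zero if $(s,j)$ is never updated. Let $c(s)$ denote the final value of the counter. By (6), every updated level satisfies $2^jR\le c(s)/30$. Summing the geometric series over these levels gives

$$\sum_tr_t(s,a)+\sum_k\tilde u_k(s)\Gamma_k(s,a)\le\frac{c(s)}{15}\qquad\text{for all }s,a.$$

Take $a=\sigma^\star(s)$, multiply by $q^\star(s)$, and sum over $s$. Let $x_k$ be the target of round $k$. Since $\sum_kq^\star(x_k)=\sum_sq^\star(s)c(s)$, Lemma D.2 gives

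$$\sum_sq^\star(s)\sum_tr_t(s,\sigma^\star(s))\le3\sum_kd_k(x_k).\tag{19}$$

A state $x$ is the target at level $j$ only while $c(x)<30R2^j$. This happens at most $30R2^j$ times, and each time $d_k(x)\le2^{-j}$. So the right-hand side of (19) is at most $90RS(J+1)$.

By the performance difference lemma, the left-hand side of (19) equals $\sum_t(V_t^{\pi_t}(s_0)-V_t^{\sigma^\star}(s_0))/H$. With the first claim of Lemma C.1, we obtain

$$\mathrm{Reg}_T\le90HRS(J+1)+H\sqrt{T\iota}.\qquad∎$$

### E.2 Validity of the logged models

**Lemma E.2.** *Suppose that each episode is logged independently with probability $p$, with no cap on the number of logs. Then the models of Section 4.1 are valid with probability at least $1-2\delta$.*

*Proof.* Let $L=\log(2DT/\delta)$. The successors at the logged visits to $(s,a)$ are independent draws from $P(s,a,\cdot)$. For $e=(s,a,s')$, write $\bar n=n(s,a)P(e)$. Apply Bernstein's inequality with a union bound over edges and visit counts. With probability at least $1-\delta$, for all edges at all times,

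$$|n(e)-\bar n|\le\sqrt{2\bar nL}+\frac23L\le\frac\varepsilon4\bar n+\frac{3L}\varepsilon\le\frac\varepsilon4(\bar n+B).$$

If $n(e)\le B$, this gives $\bar n\le2B$. Thus every edge outside the support has $P(e)\le2B/n(s,a)$, and summing over $s'$ proves (M2).

When $n(e)$ reaches $B$, we obtain $|\bar n/B-1|\le\varepsilon$. The ratio $\bar n/B$ is $P(e)$ divided by its estimate, and that estimate never changes. This proves (M1), with $\xi(e)=0$ on edges that never enter the support.

For (M3), let $X_t=\sum_h\lambda_t(s_{t,h},\sigma_t(s_{t,h}))$ if episode $t$ is logged, and let $X_t=0$ otherwise. Then $X_t\in[0,H]$ and $\mathbb E_t[X_t]=p\Lambda_t$. Every logged visit increases the corresponding counter, so

$$\sum_tX_t\le SA\Big(1+\sum_{n=1}^T\frac{2SB}n\Big)\le3S^2AB(1+\log T).$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, we can apply (10) to $p\Lambda_t/(2H)-X_t/H$. With probability at least $1-\delta$, it gives

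$$p\sum_t\Lambda_t\le2\sum_tX_t+2H\log(1/\delta)\le pC.\qquad∎$$

### E.3 Proofs of the main theorems

*Proof of Theorem 5.1.* The given model is valid with $C=0$. The definition of $m$ gives $\iota\lesssim\log(SAT/\delta)+H^2\varepsilon^2D$, so the regret bound follows from Lemma E.1.

There are at most $T+30RS2^J$ rounds. Each takes $O((m+S)D)$ operations, since it consists of $m+1$ forward recursions for (1), $S$ backward recursions for (4), and the weight updates. If $H^2\varepsilon^2D\le1$, then $m\lesssim DT^2\log(DT/\delta)$, and the total is polynomial. ∎

*Proof of Theorem 5.2.* If $N<6\log(1/\delta)$, the bound follows from $\mathrm{Reg}_T\le HT$. Otherwise, the Chernoff bound shows that the uncapped rule requests more than $N$ logs with probability at most $e^{-N/6}\le\delta$. Outside this event, the capped and uncapped algorithms coincide.

We have $H^2\varepsilon^2D\le1$, $\iota\lesssim\log(SAT/\delta)$, and $C\lesssim H^2S^4A^2(T/N)\log^2(SAT/\delta)$. The regret bound now follows from Lemmas E.1 and E.2. The operation count is as in the previous proof. ∎

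## F Proof of Theorem 5.3

In each part we bound the average regret over a random instance. Any unused states are made unreachable.

### F.1 Known transitions

Let $w=\lfloor(S-1)/(H-1)\rfloor$. Each of the layers $1,\dots,H-1$ has $w$ reachable states, and every transition into such a layer is uniform over them. Each of these states has an independent, uniformly random action $a^\star(s)$. Set

$$\Delta=\frac{Hw}{18}\sqrt{\frac AT}\le\frac12,\qquad\ell_t(s,a)=Z_t+\Delta\beta_t(s,a).$$

The variable $Z_t$ has density $\varphi^2$, where $\varphi(x)=2\sin(2\pi x)\mathbb 1\{0\le x\le1/2\}$. We take $\beta_t(s_0,\cdot)=0$. At the other reachable states, $\beta_t(s,a)$ is Bernoulli with mean $1/4$ if $a=a^\star(s)$ and with mean $1/2$ otherwise. All these variables are independent given $a^\star$.

We first bound the information in one total loss. Let $\zeta=\Delta/H$, and let $\psi_\alpha=(1-\alpha)\varphi^2+\alpha\varphi(\cdot-\zeta)^2$. For $\alpha,\alpha'\in[1/4,1/2]$, bounding the KL divergence by the $\chi^2$ divergence gives

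$$\mathrm{KL}(\psi_\alpha\|\psi_{\alpha'})\le4(\alpha-\alpha')^2\int\frac{(\psi_1-\psi_0)^2}{\psi_1+\psi_0}\le8(\alpha-\alpha')^2\|\varphi-\varphi(\cdot-\zeta)\|_2^2\le320(\alpha-\alpha')^2\zeta^2.\tag{20}$$

The last step uses $\|\varphi-\varphi(\cdot-\zeta)\|_2^2\le\zeta^2\|\varphi'\|_2^2=4\pi^2\zeta^2$.

Fix a reachable state $s\ne s_0$, and fix $a^\star$ at all other states. Let $\mathbb P_a$ be the law of the learner's history when $a^\star(s)=a$. Let $\mathbb P_0$ be this law when all actions at $s$ have mean $1/2$. The two laws differ only through episodes with $\sigma_t(s)=a$.

In such an episode, reveal the Bernoulli variables collected in the other layers, which can only increase the divergence. These variables are independent of the layer of $s$. Given them, $Y_t/H$ has a density of the form $\psi_\alpha$ up to a known shift. There are two cases.

- Without a log, the parameters $\alpha$ under the two laws differ by $1/(4w)$. By (20), the episode contributes at most $20\zeta^2/w^2$.
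- With a log, they differ by $1/4$ if $s$ is visited and agree otherwise. The episode contributes at most $20\zeta^2/w$.

By the chain rule and $wN\le T$,

$$\frac1A\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{20\zeta^2(T+wN)}{Aw^2}\le\frac{40}{324}\le\frac18.$$

Let $T_a$ count the episodes with $\sigma_t(s)=a$. The inequalities of Pinsker and Jensen give $\frac1A\sum_a\mathbb E_a[T_a]\le T/A+T/4\le3T/4$. Each episode with $\sigma_t(s)\ne a^\star(s)$ costs $\Delta/(4w)$ in expectation. Summing over the $(H-1)w\ge S/4$ states, we obtain

$$\mathbb E[\mathrm{Reg}_T]\ge\frac{(H-1)\Delta T}{16}\ge\frac{HS\sqrt{AT}}{1152}.$$

This proves (a). ∎

### F.2 Unknown transitions with few logs

Let $k=\lfloor H/2\rfloor$ and $H'=H-1-k\ge H/4$, and set

$$\rho=\frac18\min\Big\{\frac1{N+1},\sqrt{\frac{A^k}T}\Big\}.$$

Each of the layers $1,\dots,H-1$ has a good state and a neutral state. From $s_0$, the good state is reached with probability $\rho$ under every action. Neutral states lead to neutral states.

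A code $\mathbf a\in\mathcal A^k$ is drawn uniformly. For $1\le h\le k$, the good state of layer $h$ leads to the next good state under action $\mathbf a_h$, and to the neutral state under any other action. After layer $k$, good states lead to good states.

In episode $t$, the neutral states of the last $H'$ layers all have the same loss, which is a fair bit drawn independently for each episode. All other losses are zero. Thus $Y_t/H'$ is Bernoulli with mean $(1-\rho)/2$ if $\sigma_t$ follows the code, and with mean $1/2$ otherwise. Let $T_{\mathbf a}$ count the episodes in which $\sigma_t$ follows $\mathbf a$.

Let $\mathbb P_{\mathbf a}$ be the law of the learner's history. Let $\mathbb P'_{\mathbf a}$ be this law when $\rho$ is replaced by zero in the logged episodes, and let $\mathbb P_0$ be this law when $\rho$ is replaced by zero in all episodes. Coupling until a logged episode enters a good state gives $\mathrm{TV}(\mathbb P_{\mathbf a},\mathbb P'_{\mathbf a})\le\rho N$. The chain rule gives

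$$\mathrm{KL}(\mathbb P_0\|\mathbb P'_{\mathbf a})\le-\tfrac12\log(1-\rho^2)\,\mathbb E_0[T_{\mathbf a}]\le\rho^2\,\mathbb E_0[T_{\mathbf a}].$$

Since $\sum_{\mathbf a}T_{\mathbf a}=T$, the inequalities of Pinsker and Jensen give

$$\frac1{A^k}\sum_{\mathbf a}\mathbb E_{\mathbf a}[T_{\mathbf a}]\le\frac T{A^k}+T\Big(\rho N+\rho\sqrt{\frac T{2A^k}}\Big)\le\frac{3T}4.$$

Each episode that does not follow the code costs $H'\rho/2$ in expectation. Hence $\mathbb E[\mathrm{Reg}_T]\ge H'\rho T/8\ge H\rho T/32$, which proves (b). ∎

### F.3 Models with large relative error

Let $k=H-1$. The state in layer $h$ is the position of a walk after $h$ steps of size $\pm1$, and the actions are $\pm1$. Draw $\vartheta\in\{\pm1\}^k$ uniformly. Under action $a$, step $h$ equals $+1$ with probability $(1+\varepsilon a\vartheta_h)/2$. The model $\bar P$ is the fair walk, so $|P-\bar P|\le\varepsilon\bar P$.

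The only loss is in layer $k$. It equals $1$ if the position is below $\varepsilon k/2$ and $0$ otherwise. Put $\alpha=\exp(-\varepsilon^2k/8)\le1/(4T)$. By Hoeffding's inequality, the policy that plays $\vartheta_h$ at step $h$ has expected loss at most $\alpha\le1/4$.

Now consider a policy that does not depend on $\vartheta$. Within one episode, $\vartheta_h$ is independent of the earlier steps, so the walk averaged over $\vartheta$ is fair. This policy therefore incurs zero loss with probability at most $\alpha$.

Fix the randomness of the learner, and consider the $T$ policies that it plays if every reported loss is $1$. They do not depend on $\vartheta$. By a union bound, all reported losses equal $1$ with probability at least $1-T\alpha\ge3/4$. Hence $\mathbb E[\mathrm{Reg}_T]\ge3T/4-T/4=T/2$, which proves (c). ∎
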